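# THE EXACT MINIMAX RISK FOR THE TAIL INDEX WHEN THE HIGHER ORDER PARAMETERS NEED NOT BE ESTIMABLE

Claude

*Autonomous unpublished manuscript*

## Summary

The normal limit of the bias-reduced likelihood estimator of a tail index was derived for a second order term strong enough for its exponent to be estimated. We find the exact asymptotic minimax risk without this requirement, for any fixed number $m$ of higher order terms. Over the range of the $k$ largest observations, the log quantile function is assumed to differ from a Pareto one by $m$ power terms with a small sum, and by a remainder of order $o(k^{-1/2})$. Positive lower bounds $a_1,\dots,a_m$ for the exponents are assumed known. The terms may vanish, merge or cancel.

We construct an estimator whose absolute relative error is, uniformly and asymptotically, stochastically smaller than $k^{-1/2}\prod_l(1+1/a_l)^2|Z|$, where $Z$ is standard normal. No estimator or confidence set does better in the worst case. For $m=1$ the constant is that of Peng & Qi (2004), evaluated at the smallest permitted exponent. Thus weak identification adds nothing to the minimax risk for symmetric losses, although the corresponding pair of one-sided normal bounds is unattainable. The same constant governs high quantiles.

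**Key words:** Bias reduction, honest confidence interval, minimax risk, reflection coupling, tail index, weak identification.

## 1. Introduction

Extrapolation in a heavy tail is controlled by the tail index, which has to be estimated from the largest observations. Since the tail is only approximately Pareto, such estimates are biased. Hall & Welsh (1984) and Drees (2001) determined what can be achieved when only a bound on the departure from the Pareto law is known. A second line of work gives the departure a form and removes its effect; see Feuerverger & Hall (1999), Beirlant et al. (1999), Gomes & Martins (2002), Peng & Qi (2004) and Caeiro, Gomes & Pestana (2005). The difficulty there is that the form involves an unknown exponent, about which the data often say very little.

Let $X_1,\dots,X_n$ be independent positive random variables whose distribution function $F$ obeys
$$\lim_{t\to\infty}\frac{1-F(tx)}{1-F(t)}=x^{-\alpha},\qquad x>0, \tag{1}$$
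for some $\alpha>0$. Write $X_{n,1}\le\dots\le X_{n,n}$ for the ordered sample and $Y_i=i\log(X_{n,n-i+1}/X_{n,n-i})$. The mean of $Y_1,\dots,Y_k$ is the estimator of $1/\alpha$ due to Hill (1975). Peng & Qi (2004) fitted the expansion
$$1-F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad \beta>\alpha, \tag{2}$$
by censored likelihood. Let $A$ and $B$ be the second and third order rate functions of the log quantile function, so that $A(t)$ is proportional to $t^{1-\beta/\alpha}$. Assuming that the likelihood equations have a solution and that
$$\sqrt k\,|A(n/k)|\to\infty,\qquad \sqrt k\,A^2(n/k)\to0,\qquad \sqrt k\,A(n/k)B(n/k)\to0, \tag{3}$$
they obtained
$$\sqrt k(\hat\alpha-\alpha)\xrightarrow{d}N\big(0,\ \alpha^2\beta^4/(\beta-\alpha)^4\big). \tag{4}$$

The first condition in (3) makes $\beta$ estimable, and they suspected that Feuerverger & Hall (1999) need this too. The condition fails for a Pareto tail, and it fails at the $k$ that is optimal for Hill's estimator. It is therefore natural to ask whether the accuracy in (4) survives without it. With several higher order terms the question becomes harder, because exponents may also be too close to be separated.

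The closest earlier work is Zhou (2026), who treats the problem as one of weak identification in the sense of Andrews & Cheng (2012), and constructs uniformly valid confidence sets with length of order $k^{-1/2}$. For one second order term, and a Gaussian experiment formed from a finite array of estimates, that paper finds the minimax length under strong identification. It leaves open whether the value stays the same when weak identification is allowed. For several terms, with exponents that are multiples of one parameter, it gives a lower bound without a matching constant. Carpentier & Kim (2014) study honest intervals when the departure is only bounded.

In this paper we answer the question for the sample itself, in place of a finite array, and for any fixed number of unrelated exponents with known lower bounds. The minimax risk is exactly what the strongly identified case already requires. The proof uses a chain of $2m+1$ kernel statistics whose errors behave like a Brownian motion. No possible bias vector of this chain exceeds another in every coordinate. The tail index can therefore be recovered by a monotone function of the chain, and a reflection argument bounds the error of any such function.

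Section 2 gives the construction and the main results. Section 3 gives a closed form for $m=1$ and treats high quantiles. The proofs are in the Appendix.

## 2. Methodology

Fix $m\ge1$ and $0<a_1\le\dots\le a_m$, and put
$$\sigma=\sigma(a)=\prod_{l=1}^m\Big(1+\frac1{a_l}\Big)^2 .$$
Call $b=(b_1,\dots,b_m)$ *admissible* if $b_1\le\dots\le b_m$ and $b_l\ge a_l$ for all $l$.

We model the upper fraction $p=p_n\in(0,1)$ of the distribution, where $np\to\infty$, and use
$$k=\lfloor np-(np)^{2/3}\rfloor\sim np$$
upper spacings. Let $\epsilon_n\to0$ with $\sqrt k\,\epsilon_n\to\infty$, and let $U$ be the left-continuous inverse of $1/(1-F)$. The class $\mathcal F_n$ consists of all $F$ that satisfy (1), with any $\alpha=\alpha(F)>0$, and for which
$$\alpha\log\frac{U(e^s/p)}{U(1/p)}=s+\int_0^s\eta(t)\,dt+r(s),\qquad \eta(s)=\sum_{l=1}^m d_le^{-b_ls},\qquad s\ge0, \tag{5}$$
where $b$ is admissible, the $d_l$ are real, and
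$$|\eta(s)|\le\epsilon_n,\qquad |r(s)|\le\epsilon_nk^{-1/2}(1+s),\qquad s\ge0. \tag{6}$$

Nothing is assumed below the quantile $U(1/p)$, and no density is required. Only the sum $\eta$ is bounded, so individual coefficients may be large and cancel. The standardized bias $\sqrt k\,\eta$ may be zero, bounded or divergent. The expansion (2) corresponds to $b_1=\beta/\alpha-1$, for which $1+1/b_1=\beta/(\beta-\alpha)$.

Put $N=2m$ and list each lower bound twice:
$$(c_1,\dots,c_N)=(a_1,a_1,\dots,a_m,a_m).$$
For $0\le j\le N$ define
$$R_j(z)=\frac1{1+z}\prod_{i=1}^j\frac{1-z/c_i}{1+z/(1+c_i)},\qquad \sigma_j=\prod_{i=1}^j\Big(1+\frac1{c_i}\Big), \tag{7}$$
so that $\sigma_N=\sigma$. Define kernels on $(0,1]$ by $K_0=1$ and
$$K_j(v)=\frac{1+c_j}{c_j}\Big\{(1+2c_j)\,v^{c_j}\int_v^1K_{j-1}(t)\,t^{-c_j-1}dt-K_{j-1}(v)\Big\}. \tag{8}$$
These are multiples of reproducing kernels of Müntz spaces; see Borwein & Erdélyi (1995). They satisfy
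$$\int_0^1K_j(v)v^z\,dv=R_j(z)\quad(z\ge0),\qquad \int_0^1K_iK_j=\sigma^2_{\min(i,j)} . \tag{9}$$

The corresponding kernel statistics, of the type introduced by Csörgő, Deheuvels & Mason (1985), are
$$H_j=\frac1k\sum_{i=1}^kK_j(i/k)\,Y_i,\qquad H=(H_0,\dots,H_N). \tag{10}$$
Here $H_0$ is Hill's estimator. Write $R=(R_0,\dots,R_N)$ and $\mathbf 1=R(0)=(1,\dots,1)$. The possible biases of $H$ form the cone
$$\mathcal C=\Big\{\sum_{l=1}^md_lR(b_l):\ d\in\mathbb R^m,\ b\text{ admissible}\Big\}. \tag{11}$$
Its essential property is that
$$\max_{0\le j\le N}(u_j-u_j')\ge0\qquad\text{for all }u,u'\in\mathcal C. \tag{12}$$

We estimate $1/\alpha$ by
$$\hat\gamma=\Psi(H),\qquad \Psi(y)=\inf_{u\in\mathcal C}\ \max_{0\le j\le N}(y_j-u_j). \tag{13}$$
This is a one-sided form of the extension formula of McShane (1934). The function $\Psi$ is finite and positively homogeneous, and
$$\Psi(\gamma\mathbf 1+u)=\gamma\qquad(\gamma\in\mathbb R,\ u\in\mathcal C), \tag{14}$$
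$$\Psi(y)-\Psi(y')\le\max_j(y_j-y_j')\qquad(y,y'\in\mathbb R^{N+1}). \tag{15}$$
These facts are derived in Appendix A. By (14), $\hat\gamma$ is the moment estimator whenever the moment equations have an admissible solution. It remains defined when they have none.

Let $Z$ be standard normal with distribution function $\Phi$. The first theorem bounds the error at all levels with a single estimator.

**Theorem 1.** *For every $x>0$,*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_n}P_F\big(\sqrt k\,|\alpha\hat\gamma-1|>\sigma x\big)\le P(|Z|>x). \tag{16}$$

Hence the interval
$$\hat I_n=\{\alpha'>0:\ |\alpha'\hat\gamma-1|\le\sigma x/\sqrt k\}$$
has asymptotic coverage at least $P(|Z|\le x)$, uniformly on $\mathcal F_n$. We measure a set $I\subset(0,\infty)$ by its logarithmic length $|I|=\int_Idt/t$. In the next theorem, competing procedures may use the whole sample.

**Theorem 2.** *(i) For every bounded, continuous and nondecreasing $w:[0,\infty)\to[0,\infty)$,*
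$$\lim_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{F\in\mathcal F_n}E_F\,w\big(\sqrt k\,|\alpha\check\gamma-1|\big)=E\,w(\sigma|Z|),$$
*where the infimum is over all estimators. The estimator $\hat\gamma$ attains this limit.*

*(ii) Let $x>0$. If jointly measurable confidence sets $I_n$ satisfy $\liminf_n\inf_{\mathcal F_n}P_F(\alpha\in I_n)\ge P(|Z|\le x)$, then*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal F_n}\sqrt k\,E_F|I_n|\ge2\sigma x .$$
*The intervals $\hat I_n$ attain this bound.*

*(iii) There is no sequence of estimators $\check\gamma$ and no constant $\tau\in(0,\infty)$ such that, for both signs and all $x>0$,*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_n}P_F\big(\pm\sqrt k(\alpha\check\gamma-1)>\tau x\big)\le P(Z>x). \tag{17}$$

When the exponents can be estimated, the interval should have the shorter length given by $\sigma(b)$. We achieve this by improving the lower bounds with a preliminary confidence set, as in Berger & Boos (1994) and Zhou (2026).

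Fix $\bar a>a_m$ and a sequence $M_n\to\infty$ with $M_n=o(\sqrt k)$, which may diverge arbitrarily slowly. Set aside $\lfloor n/M_n\rfloor$ observations and compute from them the vector (10), with the same $p$; call it $H^{(1)}$. Say that an admissible $b'$ is *compatible* if
$$\max_j\Big|H^{(1)}_j-\gamma'-\sum_ld_l'R_j(b_l')\Big|<H_0^{(1)}M_n/\sqrt k \tag{18}$$
for some real $\gamma',d_1',\dots,d_m'$. With $\inf\emptyset=\infty$, put
$$\hat a_l=\min\big(\bar a,\ \inf\{b_l':b'\text{ compatible}\}\big),\qquad \hat\sigma=\sigma(\hat a)\le\sigma .$$
Let $\tilde\gamma$ be the estimator (13) computed from the remaining observations, with the same $p$ and with $\hat a$ in place of $a$.

**Theorem 3.** *(i) For every $x>0$,*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_n}P_F\big(\sqrt k\,|\alpha\tilde\gamma-1|>\hat\sigma x\big)\le P(|Z|>x).$$

*(ii) Let $F_n\in\mathcal F_n$ have fixed exponents $b_1<\dots<b_m<\bar a$ with $b_l>a_l$, and coefficients with $\sqrt k\min_l|d_l|/M_n\to\infty$. Then $\hat\sigma\xrightarrow{p}\sigma(b)$ and $\sqrt k(\alpha\tilde\gamma-1)\xrightarrow{d}N(0,\sigma(b)^2)$.*

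**Remark 1.** Under the third order condition of Peng & Qi (2004), their inequality (30) gives, with $b_1=\beta/\alpha-1$,
$$\Big|\log\frac{U(tx)}{U(t)}-\frac{\log x}\alpha-A(t)\frac{1-x^{-b_1}}{b_1}\Big|\le C|A(t)B(t)|$$
for $x\ge1$ and large $t$. So $F\in\mathcal F_n$ eventually, for $m=1$ and suitable $\epsilon_n$, provided that $b_1\ge a_1$, $p\to0$ and $\sqrt k\,A(1/p)B(1/p)\to0$. Of the conditions (3) only the last remains, and no existence assumption is needed. In return a lower bound on $\beta/\alpha$ must be supplied. This is unavoidable for uniform $\sqrt k$-consistency, by Theorem 2(i), since $\sigma\to\infty$ as $a_1\to0$. For $m=1$ the limit in Theorem 3(ii) is (4).

**Remark 2.** The lower bounds in Theorem 2(i) and (ii) are proved with distinct exponents, arbitrarily close to the $a_l$, and with $\sqrt k|d_l|\to\infty$ for every $l$. Strongly identified tails therefore already force the constant $\sigma$, and adding all the degenerate ones does not increase it. This answers the counterpart, for the full sample, of the question of Zhou (2026). We make no claim about the particular finite array studied there.

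**Remark 3.** Theorem 2(iii) explains why (16) is a two-sided inequality and not a limit law. It shows that no estimator is uniformly asymptotically normal on $\mathcal F_n$ with mean zero and bounded variance.

**Remark 4.** In the Gaussian model of Drees (2001) no limit is needed. Suppose that we observe the function $\gamma+\sum_ld_lv^{b_l}$ on $(0,1)$ in white noise of level $\varepsilon$, and let $H_j$ be the integral of $K_j$ against the observation. Then (9), (14), (15) and Lemma 1 below give
$$P(|\Psi(H)-\gamma|>\varepsilon\sigma x)\le P(|Z|>x)$$
for all $\varepsilon,x>0$, all real $\gamma$ and $d_l$, and all admissible $b$.

**Remark 5.** Caeiro et al. (2005) retain the variance of Hill's estimator by estimating the second order term from many more than $k$ order statistics. That requires the expansion to hold well below $U(1/p)$, so it does not conflict with Theorem 2. The choice of $p$ and $m$ from the data is not considered here.

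## 3. Examples and an application

### 3.1. One higher order term

For $m=1$ the infimum in (13) can be avoided. Put $D_0=H_0-H_1$ and $D_2=H_2-H_1$, and define
$$\hat\gamma^*=\begin{cases}H_1+\dfrac{D_0D_2}{D_0+D_2},&D_0D_2>0,\\[2mm] H_1,&\text{otherwise.}\end{cases} \tag{19}$$
The first line is the extrapolation rule of Aitken (1926), applied to $H_0,H_1,H_2$.

Every element of $\mathcal C$ has the form $d(1,-t,t^2)$ with $t\ge0$, and substitution shows that (19) satisfies (14). As a function of $H$, (19) is continuous and positively homogeneous. Its gradient is $(D_2^2,2D_0D_2,D_0^2)/(D_0+D_2)^2$ where $D_0D_2>0$, and $(0,1,0)$ where $D_0D_2<0$. Both are probability vectors, so (15) holds.

The proof of Theorem 1 uses nothing else about $\Psi$. Hence $\hat\gamma^*$ also satisfies (16) and attains the minimax risk. For example, if it is known that $\beta\ge2\alpha$, then $a_1=1$, $\sigma=4$ and
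$$K_0=1,\qquad K_1(v)=4-6v,\qquad K_2(v)=16-12v+36v\log v .$$

The Burr distribution $1-F(x)=(1+x^{\beta-\alpha})^{-\alpha/(\beta-\alpha)}$ illustrates larger $m$. As $p\to0$ it satisfies (5) with $b_l=lb_1$, $d_l=p^{lb_1}$ and $r=O(p^{(m+1)b_1})$. Each further term thus permits a larger $k$. Table 1 shows the price in standard deviation when the exponents are treated as unrelated unknowns.

**Table 1:** *The minimax constant $\sigma$ for $a_l=la_1$.*

| Lower bound on $\beta/\alpha$ | $a_1$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| 1.4 | 0.4 | 12.25 | 62.02 | 208.44 |
| 1.5 | 0.5 | 9 | 36 | 100 |
| 2 | 1 | 4 | 9 | 16 |

### 3.2. High quantiles

Let $x_q=U(1/q)$, where $q=q_n$ satisfies $L=\log\{k/(nq)\}\to\infty$. Choose measurably $\gamma^\circ$, $d^\circ$ and an admissible $b^\circ$ that bring
$$\max_j\Big|H_j-\gamma^\circ-\sum_ld_l^\circ R_j(b_l^\circ)\Big|$$
within $H_0/k$ of its infimum. We correct the estimator of Weissman (1978) by setting
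$$\log\hat x_q=\log X_{n,n-k}+\hat\gamma L+\sum_{l=1}^md_l^\circ\,\frac{1-e^{-b_l^\circ L}}{b_l^\circ}.$$
The fitted exponents need not be consistent.

**Theorem 4.** *Suppose that $L\to\infty$. For every $x>0$,*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_n}P_F\Big(\frac{\alpha\sqrt k}L\Big|\log\frac{\hat x_q}{x_q}\Big|>\sigma x\Big)\le P(|Z|>x).$$
*For $w$ as in Theorem 2, the minimax risk over $\mathcal F_n$ for the loss $w\big(\alpha\sqrt k\,L^{-1}|\log(\check x/x_q)|\big)$ converges to $E\,w(\sigma|Z|)$, and $\hat x_q$ attains this limit.*

## Appendix

### A. Derivation of (9), (12), (14) and (15)

By Fubini's theorem, the step (8) multiplies $\int_0^1K_{j-1}(v)v^zdv$ by
$$\frac{1+c_j}{c_j}\Big(\frac{1+2c_j}{1+c_j+z}-1\Big)=\frac{1-z/c_j}{1+z/(1+c_j)} .$$
This gives the first part of (9).

The residue of $R_i$ at $-1$ is $\sigma_i^2$. By partial fractions, $K_i-\sigma_i^2$ is therefore a linear combination of the functions $v^c(\log v)^\nu$, where $c$ occurs more than $\nu$ times among $c_1,\dots,c_i$. For $j\ge i$, the integral of $K_j$ against such a function is $R_j^{(\nu)}(c)=0$, while $\int K_j=R_j(0)=1$. This gives the second part of (9).

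We also need bounds on the kernels. In terms of $\kappa_j(s)=K_j(e^{-s})$, the integral term in (8) is a multiple of the convolution of $e^{-c_js}$ with $\kappa_{j-1}$. The derivative of this convolution is $e^{-c_js}\kappa_{j-1}(0)$ plus the convolution with $\kappa_{j-1}'$. By induction, $\kappa_j$ and $\kappa_j'$ are bounded and $\kappa_j'$ is integrable. Hence $K_j$ is bounded and of bounded variation, and $J_j(v)=vK_j(v)$ is Lipschitz with $J_j(0)=0$. All these bounds are uniform when the $a_l$ stay in a compact subset of $(0,\infty)$.

Now put
$$\ell_i(z)=1-\frac z{c_i},\qquad \mu_i(z)=1+\frac z{1+c_i},\qquad D(z)=(1+z)\prod_{i=1}^N\mu_i(z).$$
Then $DR_j=\ell_1\cdots\ell_j\,\mu_{j+1}\cdots\mu_N$. The Gram matrix in (9) is nonsingular, so these $N+1$ polynomials form a basis of the polynomials of degree at most $N$.

Let $z_i\ge c_i$ for $1\le i\le N$. We claim that, for $0\le h\le N$, the product $\prod_{i\le h}(1-z/z_i)$ is a convex combination of
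$$Q_{h,j}=\prod_{i=1}^j\ell_i\prod_{i=N-h+j+1}^N\mu_i,\qquad 0\le j\le h .$$
This is clear for $h=0$. For $j\le h<N$ we have $z_{h+1}\ge c_{h+1}\ge c_{j+1}$. The slope of $1-z/z_{h+1}$ thus lies between the slopes of $\ell_{j+1}$ and $\mu_{N-h+j}$. All three functions equal one at zero, so the first is a convex combination of the other two. Since
$$Q_{h,j}\,\ell_{j+1}=Q_{h+1,j+1},\qquad Q_{h,j}\,\mu_{N-h+j}=Q_{h+1,j},$$
the claim follows by induction. For $h=N$ it gives a probability vector $\pi$ with
$$\sum_j\pi_jR_j(z)=\frac1{D(z)}\prod_{i=1}^N(1-z/z_i).$$

If $u,u'\in\mathcal C$ have exponents $b$ and $b'$, take $(z_i)=(b_1,b_1',\dots,b_m,b_m')$. Then $\sum_j\pi_j(u_j-u_j')=0$, which proves (12).

Because $0\in\mathcal C$, (12) yields $\min_jy_j\le\Psi(y)\le\max_jy_j$. It also yields $\Psi(u)=0$ for $u\in\mathcal C$, and hence (14). Property (15) and homogeneity follow directly from (13).

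### B. Proof of Theorem 1

The proof rests on two lemmas. The first uses the mirror coupling of Brownian motions; see Lindvall & Rogers (1986).

**Lemma 1.** *Let $\psi:\mathbb R^{N+1}\to\mathbb R$ satisfy $\psi(0)=0$ and $\psi(y)-\psi(y')\le\max_j(y_j-y_j')$ for all $y,y'$. Let $\mathbb W$ be a standard Brownian motion and $\xi=(\mathbb W(\sigma_0^2),\dots,\mathbb W(\sigma_N^2))$. Then, for all $x>0$,*
$$P(|\psi(\xi)|>x)\le P(\sigma|Z|>x).$$

*Proof.* Let $T$ be the first time at which $\mathbb W$ reaches $x$, and put
$$\mathbb W'(t)=\mathbb W(t)-2\,\mathbb W(\min(t,T)).$$
This is the negative of the path reflected at $T$, so it is a standard Brownian motion. Form $\xi'$ from $\mathbb W'$ as $\xi$ is formed from $\mathbb W$.

We have $\mathbb W-\mathbb W'\le2x$ at all times, and so $\psi(\xi)-\psi(\xi')\le2x$. The events $\{\psi(\xi)>x\}$ and $\{\psi(\xi')<-x\}$ are therefore disjoint.

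If $T>\sigma^2$, then $\xi_j<x$ and $\xi'_j=-\xi_j>-x$ for all $j$. Since $\min_jy_j\le\psi(y)\le\max_jy_j$, neither event occurs in this case. Consequently
$$P(\psi(\xi)>x)+P(\psi(\xi')<-x)\le P(T\le\sigma^2)=P(\sigma|Z|>x).$$
As $\xi'$ has the law of $\xi$, the lemma follows. ∎

Write $X_{n,n-i+1}=U(e^{E_i})$, where $E_1\ge\dots\ge E_n$ are ordered standard exponential variables. Put $\Delta=E_{k+1}-\log(1/p)$ and $d_l^*=d_le^{-b_l\Delta}$.

**Lemma 2.** *Uniformly in $F\in\mathcal F_n$,*
$$\alpha H=\mathbf 1+\sum_{l=1}^md_l^*R(b_l)+k^{-1/2}\big(\zeta_n+o_P(1)\big). \tag{20}$$
*Here $\zeta_n$ is independent of $\Delta$ and its law does not depend on $F$. The Prokhorov distance between the laws of $\zeta_n$ and $\xi$ tends to zero. The statements are also uniform when the $a_l$ range over a compact subset of $(0,\infty)$.*

*Proof.* By Rényi's representation, $E_{k+1}=\log(n/k)+O_P(k^{-1/2})$. Since $\log(np/k)\sim k^{-1/3}$, we have $0\le\Delta\le1$ with probability tending to one, and we work on this event.

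The variables $e_i=E_i-E_{k+1}$, $i\le k$, form an ordered standard exponential sample independent of $\Delta$. Let $G_k$ be their empirical survival function and put $e_{k+1}=0$. The variables $W_i=i(e_i-e_{i+1})$ are independent and standard exponential. With $r_i=r(\Delta+e_i)$, (5) gives
$$\alpha H_j=\frac1k\sum_{i=1}^kK_j(i/k)W_i+\int_0^\infty J_j(G_k(s))\,\eta(\Delta+s)\,ds+\sum_{i=1}^kJ_j(i/k)(r_i-r_{i+1}).$$

The first term is $1+O(1/k)+k^{-1/2}\zeta_{n,j}$, where
$$\zeta_{n,j}=k^{-1/2}\sum_{i=1}^kK_j(i/k)(W_i-1).$$
Lindeberg's theorem and (9) give the assertion about $\zeta_n$.

In the second term, replacing $G_k(s)$ by $e^{-s}$ produces $\sum_ld_l^*R_j(b_l)$, by (9). The error is at most $C\epsilon_n\int_0^\infty|G_k(s)-e^{-s}|\,ds$, and this integral has mean at most $2k^{-1/2}$.

Summation by parts turns the third term into
$$\sum_{i=1}^k\{J_j(i/k)-J_j((i-1)/k)\}(r_i-r_{k+1}).$$
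By (6), its absolute value is at most $C\epsilon_nk^{-3/2}\sum_i(4+e_i)=o_P(k^{-1/2})$.

Uniformity in the $a_l$ follows from the kernel bounds in Appendix A. ∎

*Proof of Theorem 1.* Put $u=\sum_ld_l^*R(b_l)\in\mathcal C$ and
$$\psi_\Delta(y)=\sqrt k\,\{\Psi(\mathbf 1+u+k^{-1/2}y)-1\}.$$
By (14) and (15), $\psi_\Delta$ satisfies the conditions of Lemma 1 for every $F$ and every $\Delta$. In particular it is 1-Lipschitz in the maximum norm. Homogeneity and (20) give
$$\sqrt k(\alpha\hat\gamma-1)=\psi_\Delta(\zeta_n)+o_P(1),$$
uniformly in $F$.

Condition on $\Delta$, take $\xi$ independent of it, and use the Prokhorov approximation in Lemma 2. For every small $\delta>0$, uniformly in $F$,
$$P_F(\sqrt k|\alpha\hat\gamma-1|>\sigma x)\le P(|\psi_\Delta(\xi)|>\sigma x-\delta)+o(1)\le P(\sigma|Z|>\sigma x-\delta)+o(1).$$
Let $\delta\to0$. The argument also shows that (16) is uniform when the $a_l$ range over a compact subset of $(0,\infty)$. ∎

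### C. Proof of Theorem 2

The upper bounds in (i) and (ii) follow from Theorem 1. For (ii), note that when $\sigma x<\sqrt k$ the set $\hat I_n$ is either empty or has length $\log\{(\sqrt k+\sigma x)/(\sqrt k-\sigma x)\}$.

For the lower bounds we perturb a Pareto law, as in Hall & Welsh (1984) and Drees (2001). Let $f$ be continuous on $[0,\infty)$, with a limit at infinity and $\|f\|_\infty\le\sqrt k/2$. Put $t_n=\log(1/p)$. Let $F_f$ be the law under which $\log X$ has hazard rate one on $[0,t_n)$ and hazard rate $1-k^{-1/2}f(s)$ at $t_n+s$. Write $\|g\|_2^2=\int_0^\infty g^2(s)e^{-s}ds$.

**Lemma 3.** *(a) Let $f=\theta+f_0$, where $f_0(s)=\sum_l\lambda_le^{-b_ls}$ with $b$ admissible. If $4(1+\|f\|_\infty)^2\le\sqrt k\,\epsilon_n$ and $n$ is large, then $F_f\in\mathcal F_n$, with tail index $\alpha_\theta=1-\theta/\sqrt k$.*

*(b) Let $\|f_n\|_\infty=o(\sqrt k)$, and let $g_n\to g$ uniformly, with $g$ bounded. Under $F_{f_n}$, the log likelihood ratio of the sample for $F_{f_n+g_n}$ against $F_{f_n}$ is*
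$$S_n(g)-\tfrac12\|g\|_2^2+o_P(1),$$
*where $S_n$ is linear and $S_n(g)\xrightarrow{d}N(0,\|g\|_2^2)$.*

*Proof.* (a) The hazard rate tends to $\alpha_\theta$, so (1) holds. The quantity $y=\log\{U(e^s/p)/U(1/p)\}$ solves $s=y-k^{-1/2}\int_0^yf$. Thus (5) holds with $\eta=k^{-1/2}f_0$ and $r(s)=k^{-1/2}\int_s^yf_0$. Now (6) follows from $\|f_0\|_\infty\le2\|f\|_\infty$ and $|y-s|\le2k^{-1/2}\|f\|_\infty s$.

(b) Only observations with $\log X>t_n$ contribute, and their number is $k(1+o_P(1))$. Their excesses $y$ are independent with hazard rate $\lambda=1-k^{-1/2}f_n$, which tends to one uniformly. Each contributes
$$k^{-1/2}\Big\{\int_0^yg_n-\frac{g_n(y)}{\lambda(y)}\Big\}-\frac{g_n^2(y)}{2k\lambda^2(y)}+O(k^{-3/2}).$$
By Fubini's theorem the term in braces has mean zero and variance $E(g_n/\lambda)^2(y)$, which tends to $\|g\|_2^2$. Its third absolute moment is bounded. The variance identity applied to $g_n-g$ allows us to replace $g_n$ by $g$ in the sum of the first terms, and we call the result $S_n(g)$. The central limit theorem and the law of large numbers finish the proof. ∎

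Choose $a_1'<\dots<a_m'$ with $a_l'>a_l$, and put $\sigma'=\sigma(a')$. Let $K$ be the kernel $K_N$ built from $a'$. By Appendix A,
$$g(s):=\frac{K(e^{-s})}{\sigma'^2}=1+\sum_l(\phi_l+\nu_ls)e^{-a_l's},\qquad \|g\|_2=\frac1{\sigma'},$$
for some constants $\phi_l,\nu_l$. With $\Lambda_n=(\sqrt k\,\epsilon_n)^{1/3}\to\infty$, define
$$f_{n,\theta}(s)=\theta+\sum_l(\Lambda_n+\theta\phi_l)\exp\{-(a_l'-\theta\nu_l/\Lambda_n)s\}. \tag{21}$$
Write $P_\theta$ for the law of the sample under $F_{f_{n,\theta}}$.

For $\theta$ in a bounded set and large $n$, these distributions lie in $\mathcal F_n$, by Lemma 3(a). Moreover $f_{n,\theta+t}-f_{n,\theta}\to tg$ uniformly. Lemma 3(b) then gives, under $P_\theta$,
$$\log\frac{dP_{\theta+t}}{dP_\theta}=\frac{tZ_{n,\theta}}{\sigma'}-\frac{t^2}{2\sigma'^2}+o_P(1),\qquad Z_{n,\theta}\xrightarrow{d}Z. \tag{22}$$

*Proof of (i).* We use the local asymptotic minimax theorem (Hájek, 1972; van der Vaart & Wellner, 1996, Theorem 3.11.5). It states that, under (22), any statistics $T_n$ satisfy
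$$\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le r}E_\theta\,w(|T_n-\theta|)\ge E\,w(\sigma'|Z|). \tag{23}$$
Take $T_n=\sqrt k(\check\gamma-1)$. Then $\sqrt k(\alpha_\theta\check\gamma-1)=\alpha_\theta(T_n-\theta)-\theta^2/\sqrt k$. Since $w$ is bounded, continuous and monotone, the two losses differ by $o(1)$ uniformly for bounded $\theta$. Let $a'\to a$.

*Proof of (ii).* Following Pratt (1961), we write expected length as an integral of coverage probabilities. Let $A_{n,\theta}=\{\alpha_\theta\in I_n\}$ and fix $t>0$.

By (22), the ratio $\rho_n=d(P_{\theta+t}+P_{\theta-t})/dP_\theta$ converges in law to $2e^{-t^2/(2\sigma'^2)}\cosh(tZ/\sigma')$. This is increasing in $|Z|$; let $c$ be its value at $|Z|=x$. We have
$$(P_{\theta+t}+P_{\theta-t})(A_{n,\theta})\ge cP_\theta(A_{n,\theta})-E_\theta(c-\rho_n)^+ .$$
By the coverage assumption, the lower limit of the right side is at least $2P(|Z+t/\sigma'|\le x)$.

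For fixed $r$ we have $\sqrt k|I_n|\ge(1-o(1))\int_{-r}^r1_{A_{n,\theta}}\,d\theta$. Average the expectation of this inequality over true parameter values in $[-r-s,r+s]$. Fubini's theorem and Fatou's lemma give
$$\liminf_n\sup_{\mathcal F_n}\sqrt k\,E_F|I_n|\ge\frac r{r+s}\int_{-s}^sP(|Z+t/\sigma'|\le x)\,dt .$$
As $r\to\infty$ and then $s\to\infty$, the right side tends to $2\sigma'x$. Let $a'\to a$.

*Proof of (iii).* The argument is of the kind used by Hirano & Porter (2012). Suppose that (17) holds.

The functions $g_z(s)=e^{-zs}$, $z\ge a_1$, have dense span for $\|\cdot\|_2$, by uniqueness of Laplace transforms. Choose a finite set $\mathcal Z\subset[a_1,\infty)$ and a linear combination $v$ of the $g_z$, $z\in\mathcal Z$, such that
$$\|1-v\|_2<1/(\tau\sqrt{2\pi}).$$

Apply Lemma 3(b) with $f_n=0$. Along a subsequence, the indicator of $\{\check\gamma>1\}$, together with $S_n(1)$ and the $S_n(g_z)$, converges in law. Denote the limits by $\chi$, $S(1)$ and $S(g_z)$. For $f=\theta+\lambda g_z$ we have $F_f\in\mathcal F_n$ eventually, and Le Cam's third lemma gives
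$$P_{F_f}(\check\gamma>1)\to\Pi(f)=E\big[\chi\exp\{S(f)-\tfrac12\|f\|_2^2\}\big].$$

The event $\{\check\gamma>1\}$ equals $\{\sqrt k(\alpha_\theta\check\gamma-1)>-\theta\}$. So (17) implies $\Pi(f)\le\Phi(\theta/\tau)$ for $\theta<0$ and $\Pi(f)\ge\Phi(\theta/\tau)$ for $\theta>0$. By continuity, $\Pi(\lambda g_z)=1/2$ for every $\lambda$. Differentiating at zero in $\lambda$ and in $\theta$, we obtain
$$E\chi S(g_z)=0,\qquad E\chi S(1)\ge1/(\tau\sqrt{2\pi}).$$
But then $E\chi S(1)=E\chi S(1-v)\le\|1-v\|_2$, a contradiction. ∎

### D. Proof of Theorem 3

The procedure is equivariant under $X\mapsto X^c$, so we may take $\alpha=1$.

(i) Apply Lemma 2 to the first subsample, whose number of spacings is asymptotic to $k/M_n$. The error in (20) is $O_P(\sqrt{M_n/k})$, and $H_0^{(1)}\to1$ in probability. So the true $b$ is compatible, and hence $\hat a_l\le b_l$ for all $l$, with probability tending to one uniformly.

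On this event $F$ belongs to the class defined by $\hat a$, whose coordinates are ordered and lie in $[a_1,\bar a]$. The second subsample is independent of $\hat a$, and its number of spacings is asymptotic to $k$. The uniform version of Theorem 1, applied conditionally on the first subsample, proves (i).

(ii) We first locate $\hat a$. With probability tending to one, every triple $(\gamma',d',b')$ satisfying (18) makes the vector
$$(\gamma'-1)\mathbf 1+\sum_id_i'R(b_i')-\sum_id_i^*R(b_i) \tag{24}$$
at most $4M_n/\sqrt k$ in maximum norm. Fix $l$ and put
$$Q(z)=z\prod_{i\ne l}(1-z/b_i)\prod_i(1-z/b_i').$$
This polynomial has degree $N$ and bounded coefficients, so $Q/D=\sum_j\omega_jR_j$ with bounded $\omega_j$. Taking the inner product of (24) with $\omega$ gives $|d_l^*Q(b_l)|\le CM_n/\sqrt k$.

Since $d_l^*/d_l\to1$ in probability, it follows that $\min_i|b_i'-b_l|\to0$, uniformly over compatible $b'$. The $m$ values $b_l$ are distinct and both vectors are ordered. Hence $\hat a\to b$ and $\hat\sigma\to\sigma(b)$ in probability.

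Next, for a small constant $c>0$, lowering $b_l$ by $cM_n/(\sqrt k|d_l|)$ eventually keeps it admissible and changes the fitted vector by at most $M_n/(2\sqrt k)$. The lowered vector is thus still compatible, so with probability tending to one
$$\hat a_l\le b_l-\frac{cM_n}{\sqrt k\,|d_l|}. \tag{25}$$

From now on let $H$, $R$ and $d^*$ refer to the second subsample and to $\hat a$. By Lemma 2,
$$H=\mathbf 1+\sum_ld_l^*R(b_l)+k^{-1/2}\zeta,$$
where $\zeta=O_P(1)$ and its last coordinate $\zeta_N$ converges in law to $N(0,\sigma(b)^2)$. For $(h,v,t)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, put $b_l'=b_l+t_l/(\sqrt k\,d_l^*)$ and
$$\Gamma_n(h,v,t)=h\mathbf 1+\sum_l\big[v_lR(b_l')+\sqrt k\,d_l^*\{R(b_l')-R(b_l)\}\big].$$

This map converges locally uniformly, in probability, to the linear map
$$\Gamma(h,v,t)=h\mathbf 1+\sum_l\{v_l\bar R(b_l)+t_l\bar R'(b_l)\},$$
where $\bar R$ is (7) built from $b$. A polynomial of degree at most $2m$ that vanishes at zero and doubly at each $b_l$ is zero, so $\Gamma$ is invertible. The last coordinate of $\Gamma$ is $h$, because $\bar R_N$ vanishes doubly at each $b_l$.

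Apply Brouwer's theorem to $y\mapsto\Gamma^{-1}\{\zeta-(\Gamma_n-\Gamma)(y)\}$ on the unit ball about $\Gamma^{-1}\zeta$. With probability tending to one, this gives a solution of $\Gamma_n(h,v,t)=\zeta$ equal to $\Gamma^{-1}\zeta+o_P(1)$. By (25), the resulting $b'$ is admissible for $\hat a$, and
$$H=(1+h/\sqrt k)\mathbf 1+\sum_l(d_l^*+v_l/\sqrt k)R(b_l').$$
Therefore (14) gives $\sqrt k(\tilde\gamma-1)=h=\zeta_N+o_P(1)$. ∎

### E. Proof of Theorem 4

Multiplying all logarithms by $\alpha$, we may again take $\alpha=1$ for the upper bound. Put $\chi_L(z)=(1-e^{-zL})/z$. Since $\log(1/q)-E_{k+1}=L+O_P(k^{-1/2})$, (5) and (6) give, uniformly in $F$,
$$\log\frac{x_q}{X_{n,n-k}}=L+\sum_ld_l^*\chi_L(b_l)+o_P(L/\sqrt k).$$
By Theorem 1 it is enough to prove that
$$\sum_ld_l^\circ\chi_L(b_l^\circ)-\sum_ld_l^*\chi_L(b_l)=O_P(k^{-1/2}). \tag{26}$$

By Lemma 2 and the choice of the fit, the vector (24) formed with $(\gamma^\circ,d^\circ,b^\circ)$ is $O_P(k^{-1/2})$. Consider the function
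$$y\mapsto y^{N+1}D(1/y)\,(1-e^{-L/y}),\qquad 0<y\le1/a_1 .$$
Each of its derivatives is bounded uniformly in $L\ge1$. Let $\tilde Q$ be its Lagrange interpolation polynomial at the distinct points among the $1/b_l$ and $1/b_l^\circ$. Then $\tilde Q$ has degree at most $N-1$, and Newton's divided difference formula shows that its coefficients are uniformly bounded.

Put $Q(z)=z^N\tilde Q(1/z)$. Then $Q(0)=0$, and $Q/D=\chi_L$ at all the $b_l$ and $b_l^\circ$. Write $Q/D=\sum_j\omega_jR_j$, where the $\omega_j$ are bounded. The inner product of (24) with $\omega$ is the left side of (26), which proves (26).

For the lower bound use the family (21). Let $y_\theta$ be the value of $\log x_q-t_n$ under $P_\theta$, so that
$$y_\theta-k^{-1/2}\int_0^{y_\theta}f_{n,\theta}=\log(p/q)\sim L .$$
Subtract the same equation for $\theta=0$. We have $\|f_{n,\theta}\|_\infty=o(\sqrt k)$, $f_{n,\theta}-f_{n,0}\to\theta g$ uniformly, and $g(s)\to1$ as $s\to\infty$. Hence
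$$y_\theta-y_0=k^{-1/2}L(\theta+o(1)),$$
uniformly for bounded $\theta$. Apply (23) to $T_n=\sqrt k\,L^{-1}(\log\check x-t_n-y_0)$ and let $a'\to a$. ∎
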